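# A POLYNOMIAL EXTERIOR POINT ALGORITHM FOR LINEAR PROGRAMMING WITH A FEASIBILITY TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a randomized exterior point algorithm for $\min\{c^Tx: Ax=b,\ x\ge0\}$ that starts from a dual feasible basis and needs no non degeneracy assumption. It preserves the feasibility of variables and improves the objective, both up to a relative tolerance $\varepsilon$. For a variable, the tolerance is relative to a bound on its values at basic solutions. The final answer is exact, and the number of pivots is bounded by a polynomial in $1/\varepsilon$ and the number of variables, whatever the data. The pivots are selected by solving auxiliary linear and convex quadratic problems. A polynomial bound with tolerance zero would imply the polynomial Hirsch conjecture.

**Keywords:** Linear programming, exterior point algorithms, pivoting, feasibility tolerance, diameter of polyhedra.

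## 1. INTRODUCTION

An exterior point simplex algorithm may visit infeasible basic solutions. The hope is that a short trip outside the feasible region can replace a long walk on its boundary. We show that polynomially many pivots suffice even if all such trips stay close to the region.

Our starting point is the algorithm of (Dosios and Paparrizos, 1994). It begins with a dual feasible basis and solves at most $m$ subproblems, where $m$ is the number of equations. A feasible variable never becomes negative, the objective improves, and dual feasibility returns at the end of each subproblem. Those authors prove correctness and finiteness for non degenerate problems. The monotonic build-up algorithm (Anstreicher and Terlaky, 1994) is its primal counterpart. Rules against cycling are known for related algorithms (Paparrizos, 1993), (Bilen et al., 2007). The first of these papers also has an exponential example, and the pivot bound in the second is not polynomial.

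Short pivot sequences exist if the size of the infeasibilities is not restricted (Fukuda and Terlaky, 2000). If no infeasibility is allowed, one meets the polynomial Hirsch conjecture. There the bound of (Kalai and Kleitman, 1992) has been lowered to $m^{\frac12\log_2m+O(1)}$ (Liu et al., 2026). Circuit walks of polynomial length exist (Natura, 2026), but they are not confined to basic solutions. The recent strongly polynomial algorithms, due to OpenAI and to (Li et al., 2026), do not follow edges either.

The closest results are those of (Kelner and Spielman, 2006) and (Bach et al., 2025). They bound simplex paths after a random perturbation of the right hand side, in the second case within a feasibility tolerance. However, a feasible basis of the perturbed problem can be badly infeasible for the given one. Add the redundant inequality $y_2+\delta(y_1+1)\ge0$ to the unit square, and relax $y_2\ge0$ to $y_2\ge-3\delta/2$. These two constraints now define a vertex. In the given problem the same basis defines $(-1,0)$, however small $\delta>0$ is.

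We work with the basic solutions of the given problem. Our main tool, Theorem 2, concerns any two vertices $v,w$ of a polyhedron $\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$ and any positive vector $u\ge v,w$. It joins $v$ to $w$ by a number of pivots polynomial in $n$ and $1/\varepsilon$, with $x\ge-\varepsilon u$ throughout. To our knowledge no such bound was known. From it we obtain an algorithm with the subproblem structure of Dosios and Paparrizos, in which finiteness is replaced by a polynomial bound and degeneracy is allowed.

This has two costs. The monotonicity properties hold only up to the tolerance, in the sense of Theorem 1. Also, as in (Kukharenko and Sanità, 2023), the pivots are steered by solving auxiliary problems. Thus the result concerns pivot paths and does not give a faster way to solve linear programs.

Several known ideas enter the proofs. We follow parametric paths (Gass and Saaty, 1955) through a random intermediate objective, as in (Dadush and Hähnle, 2016). Lemma 3 combines determinant-increasing pivots (Knuth, 1985) with the long ratio test of (Barrodale and Roberts, 1973). Lemma 4 is a form of the isolation lemma (Mulmuley et al., 1987). Lemma 5 uses the parametrization of (Minty, 1962) and is in the spirit of the work of (Ewald et al., 1970) on shadow boundaries.

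Section 2 describes the algorithm. Section 3 proves its correctness and the pivot bound. Section 4 treats the running time and the role of the tolerance.

## 2. THE ALGORITHM

Consider the problem

$$\min\{c\cdot x:\ Ax=b,\ x\ge0\},\qquad\text{(LP)}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$. A *pivot* exchanges one index of a basis, and any nonzero pivot element is permitted. We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathbf 1$ for the vector of ones.

A dual feasible basis is given, with basic solution $x^0$. Let $z^*$ be the optimal value, with $z^*=\infty$ if (LP) is infeasible. A positive vector $u$ is a *bound vector* if $|x_j|\le u_j$ for all $j$ and every basic solution $x$ that satisfies $c\cdot x\le z^*$ and is non negative wherever $x^0$ is. We fix a bound vector $u$ and a tolerance $0<\varepsilon\le1$.

**Step 0.** (*Initialization*). Let $B$ be the given basis.

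**Step 1.** (*Test of optimality*). Let $x$ be the basic solution of $B$. Put $S=\{j:x_j\ge0\}$ and $U=\{j:x_j<0\}$. If $U=\emptyset$, STOP: $B$ is optimal.

**Step 2.** (*Distinguished variable*). Obtain $c'$ by adding $\xi>0$ to the costs of the non basic variables. Take $\xi$ so small that every basis dual feasible for $c'$ is dual feasible for $c$. For each $k\in U$ solve

$$\min\{c'\cdot y:\ Ay=b,\ y_j\ge0\text{ for }j\in S\cup\{k\}\}.\qquad(\mathrm{LP}_k)$$

If one of these is infeasible, STOP: (LP) is infeasible. Otherwise choose $k$ with the *least* optimal value. Let $B'$ be an optimal basis of $(\mathrm{LP}_k)$ containing $U\setminus\{k\}$, and let $x'$ be its basic solution.

**Step 3.** (*Subproblem*). Change the signs of the variables in $U$, so that $Q=\{y:Ay=b,\ y_S\ge0,\ y_U\le0\}$ is in standard form. Apply the procedure CONNECT in $Q$, from $B'$ to $B$. Perform its pivots in reverse order, set $B=B'$ and go to Step 1.

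As an illustration take the example of Dosios and Paparrizos. The objective is $x_1+2x_2+3x_3$, and the initial tableau reads

$$x_4=2-x_1+x_2-x_3,\qquad x_5=-4+x_1+2x_3,\qquad x_6=-1+x_1-x_2 .$$

Apart from terms in $\xi$, the values of $(\mathrm{LP}_5)$ and $(\mathrm{LP}_6)$ are $6$ and $1$. So $k=6$, and the first subproblem ends at $(x_1,x_2,x_3)=(1,0,0)$, where $x_5$ is still negative. The second ends at the optimum $(2,1,1)$.

**The procedure CONNECT.** The input consists of a polyhedron $Q=\{x:Ax=b,\ x\ge0\}$, two feasible bases with solutions $v$ and $w$, and a positive vector $u\ge v,w$. It is assumed that $w$ minimizes $c\cdot x$ over $Q$.

Two bases with the same basic solution are joined by at most $n$ pivots that leave the solution unchanged: exchange the indices in which they differ. We may therefore suppose $v\ne w$, and we normalize as follows.

1. Take an optimal reduced cost vector $h\ge0$, so that $c\cdot x-c\cdot w=h\cdot x$ whenever $Ax=b$. If $h\cdot v>0$, scale $h$ so that $h\cdot v=1$. Otherwise delete the variables with $h_j>0$, which leaves $h=0$.
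2. Delete the variables that vanish on all of $Q$, and the redundant equations. One fixed set of deleted columns extends every basis of the smaller system to a basis of the original system with the same solution.
3. Measure $x_j$ in units of $\min\{u_j,1/h_j\}$, where $1/0=\infty$.

We again write $n$ for the number of variables. Now $Q$ has a strictly positive point, $v,w\le\mathbf 1$, $0\le h\le\mathbf 1$ and $h\cdot w=0$.

Let $\Gamma$ be the least positive integer with $\Gamma\ge6n^2\log_2(2\Gamma)$, and put

$$K=9n(n+1)\Gamma+1,\qquad \rho=\frac{\varepsilon}{4K},\qquad M=\frac{36n}{\varepsilon},\qquad R=M+5n,$$

$$X=\frac{nR}{\rho},\qquad \eta=\frac{\rho^2}{1536\,n^2R}.$$

Then $\Gamma=O(n^2\log n)$ and $X=O(n^6\varepsilon^{-2}\log n)$.

A compact set $C$ is *small* if $\sum_j(\max_Cx_j-\min_Cx_j)\le\rho$. A *cap* is a set $\{x\in Q:p\cdot x\le\zeta\}$ with $p>0$ and $\zeta>\min_Qp\cdot x$.

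A *move* leads from one vertex of $Q$ to another, provided that they are adjacent or lie in a common small cap. In the first case we use degenerate pivots and one ordinary simplex pivot, at most $n+1\le\Gamma$ in all. In the second case we *cross* the cap by the pivots of Lemma 3 below. Only crossings leave $Q$.

A *slide* between the costs $p+g$ and $p+g+q$ is the sequence of moves, constructed in Lemma 5, that joins their minimizers. It can be traversed in either direction.

For each $y\in\{v,w\}$ we build a walk starting at $y$. Let $f$ be the indicator vector of the zero coordinates of $y$. Then $y$ is the only point of $Q$ with $f\cdot x=0$. To *draw* a vector means to choose it uniformly in $[1,2]^n$, independently of all earlier choices. For a drawn $g$ put

$$p_\lambda=Mh+\lambda f,\qquad \varphi_g(\lambda)=\min_{x\in Q}(p_\lambda+g)\cdot x,\qquad H(\lambda)=\mathbb E\,\varphi_g(\lambda).$$

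Both $\varphi_g$ and $H$ are non decreasing for $\lambda\ge0$, with values in $[0,R]$. Let $\lambda_{\max}\ge1$ be a power of two for which $y$ is the unique minimizer of $p_{\lambda_{\max}}+g$ for all $g\in[1,2]^n$. The *grid* is $\{0,1,2,4,\dots,\lambda_{\max}\}$.

**Step C0.** Set $\lambda=\lambda_{\max}$ and draw $g$.

**Step C1.** If $\lambda=0$, the walk ends. If $\lambda\ge2$ and $H(\lambda)-H(\lambda/2)\le\eta$, go to Step C3.

**Step C2.** (*Short round*). Let $\lambda'$ be the next lower grid point. Slide from $p_\lambda+g$ to $p_{\lambda'}+g$. Set $\lambda=\lambda'$ and go to Step C1.

**Step C3.** (*Long round*). Let $\lambda'$ be the least grid point with $H(\lambda)-H(\lambda')\le\eta$. Draw $g'$ repeatedly until $\varphi_{g'}(\lambda)\le\varphi_{g'}(\lambda')+4\eta$ and the cap

$$C=\{x\in Q:(p_{\lambda'}+g')\cdot x\le\varphi_{g'}(\lambda')+4\eta\}$$

is small. Slide from $p_\lambda+g$ to $p_\lambda+g+g'$, and from there to $p_\lambda+g'$. We call these two slides a *renewal at* $\lambda$. The vertex reached lies in $C$, because $p_{\lambda'}\le p_\lambda$. Cross $C$ to a vertex minimizing $p_{\lambda'}+g'$. Set $\lambda=\lambda'$, $g=g'$ and go to Step C1.

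The walks from $v$ and $w$ end at the minimizers of two costs $Mh+g$ and $Mh+g''$. CONNECT follows the first walk, slides from $Mh+g$ to $Mh+g+g''$ and on to $Mh+g''$, and follows the second walk backwards. Degenerate pivots link the two ends to the prescribed bases.

This description uses real random numbers and exact values of $H$. Both are removed in Section 4.

## 3. CORRECTNESS AND POLYNOMIALITY

**THEOREM 1.** *Let a dual feasible basis of (LP), a bound vector $u$ and $0<\varepsilon\le1$ be given. With probability one the algorithm stops after at most $m$ subproblems, with an optimal basis or with the correct conclusion that (LP) is infeasible. The expected number of pivots is*

$$O(m\,n^{20}\varepsilon^{-6}\log^4n).$$

*Every subproblem ends at a dual feasible basis. The basic solutions $x^0,\dots,x^T$ visited satisfy the following for all $s\le t$.*

*(a) If $x^s_j>\varepsilon u_j$, or if $x^s_j\ge0$ and a subproblem starts at $x^s$, then $x^t_j\ge-\varepsilon u_j$.*

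*(b) $c\cdot x^t\ge c\cdot x^s-\varepsilon\,(c\cdot x^T-c\cdot x^0)$.*

This will follow from a statement about arbitrary polyhedra.

**THEOREM 2.** *Let two feasible bases of $Q=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$ have solutions $v$ and $w$, where $w$ minimizes $c\cdot x$ over $Q$. Let $u\ge v,w$ be positive and let $0<\varepsilon\le1$. CONNECT joins the two bases by an expected number $O(n^{20}\varepsilon^{-6}\log^4n)$ of pivots. Its basic solutions $y^0=v,y^1,\dots$ have the following properties.*

*(a) $y^t\ge-\varepsilon u$ for all $t$.*

*(b) At most $O(n^2\log n)$ consecutive ones lie outside $Q$.*

*(c) If also $x\le u$ for every vertex $x$ of $Q$ with $c\cdot x\le c\cdot v$, then $c\cdot y^t\le c\cdot y^s+\varepsilon(c\cdot v-c\cdot w)$ for all $s\le t$.*

Taking $c=0$ shows that (a) and (b) apply to any two feasible bases.

PROOF OF THEOREM 1. Suppose that $B$ is dual feasible at Step 1. The stop there is correct. So is the stop at Step 2, since each $(\mathrm{LP}_k)$ relaxes the constraints of (LP).

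The non basic reduced costs of $c'$ at $B$ are positive. Hence $x$ is the unique minimizer of $c'$ subject to $Ay=b$, $y_S\ge0$. In particular a feasible $(\mathrm{LP}_k)$ has an optimum. The columns of its free variables are independent, so the basis $B'$ exists. It is dual feasible for $c'$, and therefore for $c$. Since $x'_k\ge0>x_k$, we have $c'\cdot x'>c'\cdot x$.

Suppose that $x'_i>0$ for some $i\in U$. Then some point strictly between $x$ and $x'$ has $i$-th coordinate zero. It is feasible for $(\mathrm{LP}_i)$ and cheaper than $x'$, contrary to the choice of $k$. Thus $x'_U\le0$ and $x'_k=0$. So $S$ grows strictly, and there are at most $m$ subproblems.

It also follows that $B$ and $B'$ are feasible for $Q$, and $x$ minimizes $c$ over $Q$. Weak duality gives $c\cdot x'\le z^*$. Hence $u$ bounds every vertex of $Q$ of cost at most $c\cdot x'$, and all of Theorem 2 applies with $v=x'$, $w=x$. This gives the pivot bound.

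During the subproblem, the variables $j\in S$ are at least $-\varepsilon u_j$ and the variables $j\in U$ are at most $\varepsilon u_j$. As $S$ only grows, (a) follows. Within a subproblem the objective falls by at most $\varepsilon(c\cdot x'-c\cdot x)$. These quantities are non negative and add up to $\varepsilon(c\cdot x^T-c\cdot x^0)$, which proves (b). ∎

Theorem 2 rests on three lemmas, all stated for the normalized polyhedron $Q$.

**LEMMA 3.** *Any two feasible bases whose solutions lie in a small cap $C$ are joined by at most $\Gamma$ pivots, in such a way that each basic solution visited is within $\ell_1$ distance $\varepsilon/4$ of every point of $C$.*

**LEMMA 4.** *Let $\Psi\ge0$ be continuous on $Q$, with $\Psi(\bar x)+3\|\bar x\|\le3R$ for some $\bar x\in Q$. Draw $g$ and put $G(x)=\Psi(x)+g\cdot x$. For $\theta>0$, the set $\{x\in Q:G(x)\le\min_QG+\theta\}$ fails to be small with probability at most $96n^2R\theta/\rho^2$.*

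**LEMMA 5.** *Let $p,q\ge0$ satisfy $q\le p+2\cdot\mathbf 1$, and let $(p+q)\cdot\bar x+3\|\bar x\|\le R$ for some $\bar x\in Q$. Draw $g$. With probability one, the minimizers of $p+g+tq$, $0\le t\le1$, form a path of edges along which $q\cdot x$ strictly decreases, and they are unique for $t=0$ and $t=1$. The ends of the path are joined by moves that visit some of its vertices in their order. The expected number of moves is $O(X)$.*

We first deduce the theorem and then prove the lemmas.

PROOF OF THEOREM 2. *The number of pivots.* A short round with $\lambda\ge2$ lowers $H$ by more than $\eta$. By the choice of $\lambda'$, so does a long round together with the round after it. Hence each walk has at most $2R/\eta+2=O(X^2)$ rounds.

In Step C3 the first test fails with probability at most $1/4$, by Markov's inequality. The second fails with probability at most $1/4$, by Lemma 4 with $\Psi(x)=p_{\lambda'}\cdot x$, $\bar x=y$ and $\theta=4\eta$. The sequence of values of $\lambda$ is not random. Therefore the accepted vectors are independent, and each has density at most $2$ on $[1,2]^n$.

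Each slide is an instance of Lemma 5 with $\bar x=y$. In a short round, $p=p_{\lambda'}$ and $q=(\lambda-\lambda')f$. In a renewal, and at the junction of the two walks where $\lambda=0$, we have $p=p_\lambda$. There one of two independent random vectors serves as $g$ and the other as $q$.

So each slide has $O(X)$ moves in expectation. The expected total is $O(X^3)$ moves and $O(\Gamma X^3)=O(n^{20}\varepsilon^{-6}\log^4n)$ pivots.

*Parts (a) and (b).* Call the vertices at the ends of moves *anchors*. By Lemma 3, each basic solution visited is within $\varepsilon/4$ of the latest anchor, and consecutive anchors are at most $\Gamma$ pivots apart. The unit of $x_j$ is at most $u_j$, so (a) and (b) follow.

*Part (c).* If $h=0$, the objective is constant. Otherwise $h\cdot v=1$. A point of $Q$ with $h\cdot x\le1$ has $h_jx_j\le1$ for all $j$. So, after normalization, the hypothesis says that every vertex with $h\cdot x\le1$ satisfies $x\le\mathbf 1$. Since $0\le h\le\mathbf 1$ and $18n/M=\varepsilon/2$, it suffices to prove

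$$Mh\cdot x'\le Mh\cdot x+18n\quad\text{whenever the anchor }x'\text{ comes after the anchor }x.\tag{1}$$

An anchor $x$ of the first walk minimizes $p_\lambda+\hat g$ for some $\hat g\in[1,4]^n$ and some $\lambda\ge0$, and $\lambda$ does not increase along the walk. We have

$$0\le\hat g\cdot x\le4n.\tag{2}$$

Indeed, if $h\cdot x\le1$ then $x\le\mathbf 1$. If $h\cdot x>1$, use $Mh\cdot x+\hat g\cdot x\le(p_\lambda+\hat g)\cdot v\le M+4n$.

Let $F(\lambda)=\min_Qp_\lambda\cdot x$. This function is non decreasing and $F(0)=0$. Since $p_\lambda\cdot v=M$, the minimum is attained at a vertex with $h\cdot x\le1$, hence with $x\le\mathbf 1$. It follows that $F\le H\le F+2n$, and that an anchor with parameter $\lambda$ satisfies

$$Mh\cdot x\le p_\lambda\cdot x\le F(\lambda)+4n.\tag{3}$$

If there is a renewal at $\lambda$, then $F(\lambda)-F(\lambda/2)\le\eta+2n\le3n$. From $Mh=2p_{\lambda/2}-p_\lambda$ and (3), the anchors of the renewal satisfy

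$$Mh\cdot x\ge F(\lambda)-10n.\tag{4}$$

This also holds for the last anchor of the first walk, where $\lambda=0$.

Between renewals $g$ is fixed, and $f\cdot x$ does not decrease from one anchor to the next. For slides this is part of Lemma 5. For the crossing in Step C3 it follows by adding the two optimality inequalities. The optimality of the later anchor then shows that $(Mh+g)\cdot x$ does not increase. By (2), $Mh\cdot x$ rises by at most $4n$ between any two anchors of such a stretch.

Anchors after the first walk satisfy $0\le Mh\cdot x\le4n$, by comparison with $w$. So (1) holds among them.

Now let $x$ belong to the first walk. Let $\hat x$ be the first anchor, at or after $x$, that belongs to a renewal or ends the walk, and let $\lambda$ be its parameter. If $x'$ is not later than $\hat x$, then (1) has been shown. Otherwise $Mh\cdot x'\le F(\lambda)+4n$, by (3) or by the preceding paragraph. On the other hand (4) gives

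$$Mh\cdot x\ge Mh\cdot\hat x-4n\ge F(\lambda)-14n .$$

This proves (1). ∎

PROOF OF LEMMA 3. We first prove a claim that ignores signs and holds for every scaling of the columns.

*Claim. Two bases $B_0,B_1$ whose solutions have norm at most $\mu$ are joined by at most $\Gamma$ pivots along which $\|x\|\le9\Gamma\mu$.*

Let $B$ be the current basis and $x$ its solution. For $j\notin B$, let $d^j$ be the vector with $Ad^j=0$, $d^j_j=1$ and all other non basic entries zero.

Suppose that $d=d^j$ has $\|d\|>\Gamma$. Put $\gamma=2n/\Gamma\le1/3$ and $I=\{i:|d_i|\ge2\|d\|/\Gamma\}$. The entries outside $I$ contribute at most $\gamma\|d\|$ to the norm. The function $\alpha\mapsto\|x_I+\alpha d_I\|$ has a minimizer $\alpha=-x_i/d_i$ with $i\in I$. For this value $|\alpha|(1-\gamma)\|d\|\le2\|x\|$, and so

$$\|x+\alpha d\|\le\|x\|+|\alpha|\gamma\|d\|\le(1+6n/\Gamma)\|x\|.\tag{5}$$

Since $|d_i|>2$, the index $i$ is basic. Exchanging $i$ for $j$ gives the solution $x+\alpha d$ and multiplies $|\det A_B|$ by at least $2\|d\|/\Gamma>2$. We call this a *reducing pivot*.

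We maintain a set $E\supseteq B$ of columns, and call $B$ *reduced* if $\|d^j\|\le\Gamma$ for all $j\in E\setminus B$. A ratio of basis determinants is, up to sign, a minor of the tableau. Hadamard's inequality and $\|d^j\|\ge1$ therefore give

$$|\det A_{\tilde B}|\le|\det A_B|\prod_{j\in E\setminus B}\|d^j\|\qquad\text{for every basis }\tilde B\subseteq E.\tag{6}$$

Start with $E=B_0$. Add the columns of $B_1\setminus B_0$ one at a time, and then delete those of $B_0\setminus B_1$ one at a time. After each change, make the basis reduced as described below.

The set $E$ always contains $B_0$ or $B_1$. If $y$ is the solution of that basis, then

$$y-x=\sum_{j\in E\setminus B}y_jd^j.\tag{7}$$

So every reduced basis has $\|x\|\le(1+\Gamma)\mu$. Put $L=n\log_2(2\Gamma)$.

*Case 1. A column $j$ is added.* If $\|d^j\|\le\Gamma$, nothing is needed. Otherwise make a reducing pivot on $j$. By (6), the determinant can afterwards grow by a factor of at most $\Gamma^n/2$. Hence at most $L$ reducing pivots in all lead to a reduced basis.

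*Case 2. A column $i$ is deleted.* Nothing is needed if $i\notin B$. Otherwise choose $j\in E\setminus B$ with $|d^j_i|$ largest. This entry is nonzero, because $E\setminus\{i\}\supseteq B_1$. Row $i$ of (7), for the solution of $B_1$, gives $|x_i|\le|d^j_i|\mu$. So exchanging $i$ for $j$ changes $x$ by at most $\Gamma\mu$. The new vectors $d^l-(d^l_i/d^j_i)d^j$ have norm at most $2\Gamma$. Delete $i$. By (6), at most $L$ reducing pivots now lead to a reduced basis.

By (5), each series of reducing pivots multiplies the norm by at most $\exp(6nL/\Gamma)<3$. Thus $\|x\|\le3(1+2\Gamma)\mu\le9\Gamma\mu$ throughout. At the end $E=B_1$, and at most $n(L+1)\le\Gamma$ pivots were made. The claim is proved.

Using optimal reduced costs, write $C=\{x\in Q:\bar p\cdot x\le\theta\}$ with $\bar p\ge0$, $\theta>0$ and $\min_Q\bar p\cdot x=0$. Let $r_j=\max_Cx_j$. These numbers are positive because $Q$ has a positive point, and $\bar p_jr_j\le\theta$.

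Apply the claim with $x_j$ measured in units of $r_j$ and with $\mu=n$. Each basic solution $x$ on the way satisfies

$$\sum_j|x_j|/r_j\le K_0:=9n\Gamma .$$

Let $z$ be the average of $n+1$ points of $C$: a maximizer of each coordinate and a minimizer of $\bar p$. Then $z_j\ge r_j/(n+1)$ and $\bar p\cdot z\le n\theta/(n+1)$. Since $K-1=(n+1)K_0$, the point

$$\tilde x=\frac{(K-1)z+x}{K}$$

satisfies $A\tilde x=b$, $\tilde x\ge0$ and $\bar p\cdot\tilde x\le(nK_0\theta+K_0\theta)/K\le\theta$. So $\tilde x\in C$.

Finally $x-\tilde x=(K-1)(\tilde x-z)$, and $C$ has diameter at most $\rho$. Hence $x$ is within $K\rho=\varepsilon/4$ of every point of $C$. ∎

PROOF OF LEMMA 4. Put $\sigma=4n\theta/\rho$. The asserted bound equals $24X\sigma$, so we may assume $\sigma\le1/2$. For $a\in[1/2,3]^n$ let $x(a)$ be the lexicographically least minimizer of $\Psi(x)+a\cdot x$ over $Q$. Comparison with $\bar x$ gives $\|x(a)\|\le6R$.

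Let $x$ belong to the set in the lemma, let $e_j$ be a unit vector, and put $x^+=x(g+\sigma e_j)$. Then

$$G(x^+)+\sigma x^+_j\le G(x)+\sigma x_j\le G(x^+)+\theta+\sigma x_j .$$

Together with the same argument for $g-\sigma e_j$, this gives

$$x_j(g+\sigma e_j)-\theta/\sigma\le x_j\le x_j(g-\sigma e_j)+\theta/\sigma .$$

As $2n\theta/\sigma=\rho/2$, the set is small unless

$$D=\sum_j\big(x_j(g-\sigma e_j)-x_j(g+\sigma e_j)\big)>\rho/2 .$$

Fix all coordinates of $a$ except $a_j=s$. Then $\psi(s)=x_j(a)$ is non increasing, with values in $[0,6R]$. In particular $D\ge0$. For each level $\beta$, the numbers $s$ with $\psi(s-\sigma)>\beta\ge\psi(s+\sigma)$ lie in an interval of length $2\sigma$. Integrating over $\beta$ shows that each term of $D$ has expectation at most $12R\sigma$. Markov's inequality gives $\Pr(D>\rho/2)\le24X\sigma$. ∎

PROOF OF LEMMA 5. For each face of $Q$ that has a nonzero direction orthogonal to $q$, fix one such direction. Require that $p+g$ be orthogonal to none of these, and that neither $p+g$ nor $p+g+q$ be constant on an edge. This excludes only the vectors $g$ on at most $3\cdot2^n$ hyperplanes.

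For all other $g$, each optimal face of $p+g+tq$ is a vertex or a bounded edge on which $q\cdot x$ is not constant. The optimal value is concave and piecewise linear in $t$, with slopes $q\cdot x$ at the optimal vertices. So these faces form the asserted path.

If $x$ is optimal for the parameter $t$, give it the *label* $\tau=t-q\cdot x/R$. A vertex may have many labels. Labels increase along the path. They lie in $[-2,1]$, because $0\le q\cdot x\le2(p+g)\cdot x\le2R$. The points having a label in a given closed interval form a possibly empty piece of the path, which we call the *arc* of the interval.

Suppose that an arc has at least three vertices, the first being $y$ and the last $y'$. There is $t^*\in[0,1]$ for which $p+g+t^*q$ takes the same value $\zeta$ at $y$ and $y'$. This value is not the minimum, since otherwise $y$ and $y'$ would be consecutive on the path. The *chord cap* of the arc is

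$$C=\{x\in Q:(p+g+t^*q)\cdot x\le\zeta\}.$$

*Accept* an interval if its arc has at most two vertices or its chord cap is small. Bisect $[-2,1]$ repeatedly until all intervals are accepted. One move joins the first and last vertices of an accepted arc. The next arc that contains a vertex is then at most one edge away. So there are at most two moves per final interval, and it remains to count the intervals.

Put

$$G_\tau(x)=(p+g)\cdot x+\frac{(q\cdot x+\tau R)^2}{2R}.$$

At a point with label $\tau$, the gradient of this convex function is $p+g+tq$. So the point minimizes $G_\tau$ over $Q$.

Let $x$ minimize $G_\tau$ and let $x'$ minimize $G_{\tau'}$, where $0\le\tau'-\tau\le\delta$. Put $\Delta=q\cdot(x-x')$. The difference $G_{\tau'}-G_\tau$ is a constant plus the linear function with coefficient vector $(\tau'-\tau)q$. The optimality of $x$ and $x'$ therefore gives

$$\frac{\Delta^2}{2R}\le G_\tau(x')-G_\tau(x)\le(\tau'-\tau)\Delta .$$

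Hence $0\le\Delta\le2R\delta$, and the arc of $[\tau,\tau+\delta]$ lies in the convex set

$$N=\{x\in Q:G_\tau(x)\le\min_QG_\tau+2R\delta^2\}.$$

We show that the chord cap also lies in $N$. The convex function

$$a\mapsto\min\{(p+g+t^*q)\cdot x:\ x\in Q,\ q\cdot x=a\}$$

equals $\zeta$ at $q\cdot y'$ and at $q\cdot y$, and its minimum is smaller. So it exceeds $\zeta$ outside the interval between these two numbers. For $x\in C$ there is thus a point $\tilde x$ on the segment $[y,y']$ with $q\cdot\tilde x=q\cdot x$. It satisfies $(p+g)\cdot x\le(p+g)\cdot\tilde x$, and so $G_\tau(x)\le G_\tau(\tilde x)$. Since $\tilde x\in N$, also $x\in N$.

An interval is therefore accepted whenever $N$ is small. The function $\Psi(x)=G_\tau(x)-g\cdot x$ satisfies the hypothesis of Lemma 4, because $|q\cdot\bar x+\tau R|\le2R$. So a fixed interval of length $\delta$ is rejected with probability at most $192X^2\delta^2$.

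At depth $\ell$ there are $2^\ell$ possible intervals, each of length $3\cdot2^{-\ell}$. The expected number of bisections is at most

$$\sum_{\ell\ge0}\min\{2^\ell,\ 1728X^22^{-\ell}\}=O(X).\tag{8}$$

This completes the proof. ∎

## 4. COMPUTATIONAL CONSIDERATIONS

We report no experiments, and we have not tried to optimize the exponents. The pivots can, however, be found in polynomial time.

**THEOREM 6.** *For rational $A,b,c,u$ and $\varepsilon$, the algorithm has an implementation whose expected running time is polynomial in the input length and $1/\varepsilon$. Theorem 1 holds for it, with the pivot bound valid in every run.*

PROOF. Rational linear and convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1979). An optimal basis can be recovered from optimal primal and dual solutions in polynomial time (Megiddo, 1991). By Cramer's rule, $\xi$ and $\lambda_{\max}$ can be chosen of polynomial length, so the grid has polynomially many points.

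Testing whether a cap is small takes $2n$ linear programs, which also give the numbers $r_j$ of Lemma 3. In Lemma 5 the two ends of the path determine the range of labels. The point with a label $\tau$ in this range is the unique minimizer of $G_\tau$. It is a vertex or lies on an edge determined by its support, so the first and last vertices of an arc can be computed. All tableaux used are tableaux of the input system with rescaled columns.

We make three changes in CONNECT. Here $C_1$, and then $C_2$, are sufficiently large absolute constants.

First, give up if an interval is rejected at depth $\lceil\log_2(C_1X^4)\rceil$.

Second, draw each coordinate from $\{1+i/J:0\le i<J\}$, where $J$ is the least power of two with $J\ge C_22^nX^7$. Every use of Lemma 4 now has $\sigma\ge1/J$. An interval of length $2\sigma$ then has probability at most $3\sigma$, so the bound of that lemma grows by a factor of at most $3/2$. A hyperplane has probability at most $1/J$.

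Third, replace $H$, now defined by this distribution, with the average of $\varphi_g$ over one separate sample of polynomial size. This average is non decreasing, with values in $[0,R]$. By Hoeffding's inequality, with probability at least $0.9$ it is within $\eta/4$ of $H$ at all grid points.

Condition on such a sample. In a long round the true decrease of $H$ is at most $3\eta/2$, which suffices for (4). Each test in Step C3 fails with probability at most $3/8$. So conditioning on acceptance multiplies probabilities by at most $4$.

There are still $O(X^2)$ slides. By the estimate behind (8), the probability of giving up is $O(1/C_1)$. The probability of meeting an excluded hyperplane is $O(X^22^n/J)$. By Markov's inequality, with probability at least $1/2$ an attempt produces, within a fixed polynomial time limit, a sequence of $O(\Gamma X^3)$ pivots with the properties of Theorem 2.

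The length and these properties can be checked in polynomial time. We repeat the attempt until the check succeeds, and only then perform the pivots. ∎

Our last result shows what removing the tolerance would involve.

**PROPOSITION 7.** *Let $\pi$ be a polynomial. Suppose that in every feasible problem (LP), each dual feasible basis is joined to an optimal one by at most $\pi(n)$ pivots that keep the initially non negative variables non negative. Then every polyhedron $Q=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$ has diameter at most $\pi(n+1)$.*

PROOF. Let $v\ne w$ be vertices and let $B$ be a basis of $v$. Let $c$ be the indicator vector of the complement of $B$, and $f$ that of the zero coordinates of $w$. Choose $\delta>0$ smaller than $f\cdot y$ for all vertices $y\ne w$, and add the variable $x_{n+1}=\delta-f\cdot x$. The basis $B\cup\{n+1\}$ is dual feasible, and only $x_{n+1}$ is negative.

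While $x_{n+1}<0$, this variable is basic. So the current point is a vertex of $Q$, and the next pivot stays there or moves along an edge of $Q$. The first pivot that makes $x_{n+1}\ge0$ uses an edge on which $f\cdot x$ decreases to at most $\delta$. That edge is bounded, since $f\cdot x\ge0$, and its other end must be $w$. ∎

We do not know whether the dependence on $1/\varepsilon$ in Theorem 2 can be made polylogarithmic. That would bound the diameter of a rational polyhedron by a polynomial in its input length.
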